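# Convergence of the slack convex feasible set algorithm: A corrected statement and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slack convex feasible set algorithm (SCFS) of Liu and Tomizuka plans trajectories under nonlinear dynamics by solving a sequence of convex programs. Their main theorem asserts convergence to a Karush–Kuhn–Tucker (KKT) point from every nearly feasible start. We show that this statement is false as printed, and give a short proof of a corrected one. Suppose that the cost has bounded sublevel sets and is even in each input coordinate. Then every cluster point satisfying the Mangasarian–Fromovitz condition is a KKT point. The proof uses one separating hyperplane and one explicit test point. If the condition holds at all cluster points, the whole sequence converges when the KKT set is totally disconnected. By a separate argument, it also converges when the data are subanalytic and the cost has a positive definite Hessian. Examples show that the constraint qualification cannot be omitted, and that it does not by itself make the sequence converge.

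*Keywords:* Optimal control; Nonconvex optimization; Inner approximation; Motion planning

## 1. Introduction

A robot that replans online must repeatedly solve optimization problems made nonconvex by obstacles and dynamics. The convex feasible set algorithm (CFS) of Liu, Lin and Tomizuka [2] handles obstacles by minimizing over convex subsets of the feasible set. The SCFS algorithm of Liu and Tomizuka [1] extends it to dynamics that are affine in the input, by replacing each input with a slack variable that bounds its magnitude.

Theorem 13 of [1] states that SCFS converges to a local optimum, defined there as a KKT point, whenever its first subproblem is feasible. The proof imports the convergence theory of [2] for the relaxed problem. It then shows that the slacks are tight and converts the multipliers of one problem into those of the other.

Both algorithms are inner approximation methods in the sense of Marks and Wright [3]. Stationarity of cluster points under a constraint qualification is known for many such methods [4–8]. The shortest argument we know that allows nonsmooth constraints is that of Lu [7, Theorem 3.4 and Proposition 3.5]. It constructs a Slater point, applies Robinson's error bound, passes to a limiting subproblem, and invokes the multiplier theorem for that subproblem. For SCFS, the result would still have to be transferred from the relaxed problem to the original one.

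However, **Theorem 13 of [1] is false as printed, so it cannot be proved at that strength.** The limit may fail to be a KKT point (Example 9). Even under a constraint qualification, the limit may fail to exist (Example 10).

This paper proves a corrected statement, Theorem 6, for costs that have bounded sublevel sets and are even in each input coordinate. Near a point that satisfies the constraint qualification but is not KKT, we exhibit one cheaper point that belongs to every subproblem. A descending sequence cannot cluster there. The argument needs no error bound, limiting subproblem, rule for selecting subgradients, or multipliers for the relaxed problem. It uses no result of [1] or [2].

Several ingredients are borrowed. Separation is used as in feasible direction methods [9], the persistence of strictly feasible points is standard [7,8], and the connectedness argument is Ostrowski's [10]. The simplification comes from the curve (7), which carries a descent direction of the original problem directly into the relaxed subproblems. Convergence of whole sequences has been obtained for related methods from the Kurdyka–Łojasiewicz inequality [11–13]. Our supplementary Proposition 8 adapts the value function of [11] and the curve selection idea of [14]. Example 10 adapts the "Mexican hat" construction [15], of which discrete versions appear in [16].

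Section 2 states the problem and Section 3 recalls the algorithm. Section 4 contains the proofs, Section 5 the counterexamples, and Section 6 the conclusion.

## 2. Problem formulation

### 2.1. The notations

The stacked state and input trajectories are $x\in\mathbb R^p$ and $u\in\mathbb R^r$. Absolute values and inequalities of vectors are taken entrywise, and $\mathbf 1$ is the all-ones vector. The normal cone of a convex set $P$ at $x$ is $\mathcal N_P(x)$. Smooth means at least $C^2$.

### 2.2. The benchmark problem and the assumptions

**Problem 1** (*The Benchmark Problem*). Given $\bar u>0$, minimize $J(x,u)=J_1(x)+J_2(u)$ subject to

$$x\in\Gamma,\qquad |u|\le\bar u,\qquad f_j(x)+h_j(x)u_j=0\quad(j=1,\dots,r).$$

**Assumption 2** (*Cost Function*). The functions $J_1,J_2$ are smooth and strictly convex, and $J\ge0$. Moreover, $J_2(u)=J_2(|u|)$, and $J_1$ has bounded sublevel sets on $\Gamma$.

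The last sentence makes two tacit conventions explicit. The first is the sense in which "symmetric" is used in [1, Eq. (26)]. The second is taken for granted after Assumption 2.1 of [2]. Neither can be omitted (Remark 11). Since $J_2$ is even and strictly convex in each coordinate,

$$\partial_jJ_2(y)>0\quad\text{whenever }y_j>0. \tag{1}$$

**Assumption 3** (*State Constraint*). We have $\Gamma=\{x\in P:\phi_i(x)\ge0,\ i=1,\dots,N\}$, where $P$ is a polyhedron. Each $\phi_i:\mathbb R^p\to\mathbb R$ is semi-convex, that is, $\phi_i(x)+\frac12x^TH_ix$ is convex for some $H_i\succeq0$.

Let $\partial\phi_i(x)$ be the subdifferential of this convex function, translated by $-H_ix$. These sets are nonempty, compact and convex. The map $\partial\phi_i$ is locally bounded and has a closed graph. For a smooth function, $\partial$ denotes the set containing its gradient.

**Assumption 4** (*Dynamic Constraint*). The functions $f_j,h_j$ are smooth with bounded first and second derivatives, and $h_j>0$.

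The further hypotheses in [1] (piecewise smoothness, connectedness and a strictly feasible point) will not be needed.

### 2.3. The optimality conditions

The dynamics determine the input. Put

$$u_j(x)=-f_j(x)/h_j(x),\qquad V(x)=J(x,u(x)),$$

and list the $2r$ functions $\bar u_j\pm u_j(x)$ as $\phi_{N+1},\dots,\phi_{N+2r}$. Then $(x,u(x))$ is feasible exactly when $x\in P$ and all $\phi_i(x)\ge0$. For such $x$, let $I(x)=\{i:\phi_i(x)=0\}$ and consider the relation

$$\sum_{i\in I(x)}\lambda_ig_i-\lambda_0\nabla V(x)\in\mathcal N_P(x),\qquad g_i\in\partial\phi_i(x),\quad \lambda_0,\lambda_i\ge0. \tag{2}$$

**Definition 5.** A feasible $x$ is a *KKT point* if (2) has a solution with $\lambda_0=1$. It is *regular* if every solution with $\lambda_0=0$ has all $\lambda_i=0$.

Regularity is the Mangasarian–Fromovitz condition, with the linear constraints absorbed into $P$.

This KKT condition is the usual one for Problem 1 at $(x,u(x))$. Indeed, let $\nu_j$ be the multiplier of the upper bound on $u_j$ minus that of the lower bound. Stationarity in $u_j$ says that the $j$th dynamic equation has multiplier $-(\partial_jJ_2+\nu_j)/h_j$. Since $\nabla f_j+u_j\nabla h_j=-h_j\nabla u_j$, stationarity in $x$ is then (2) with $\lambda_0=1$.

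## 3. The slack convex feasible set algorithm

### 3.1. The relaxed problem

Write $z=(x,y)$ and $Q=P\times\{y:y\le\bar u\}$. Let $\mathcal C$ consist of $\phi_1,\dots,\phi_N$, viewed as functions of $z$, and the functions

$$c_j^\pm(z)=h_j(x)y_j\pm f_j(x)=h_j(x)\big(y_j\mp u_j(x)\big).$$

The relaxed problem is to minimize $J$ over

$$\Gamma^e=\{z\in Q:c(z)\ge0\ \ \forall c\in\mathcal C\}=\{(x,y):x\in\Gamma,\ |u(x)|\le y\le\bar u\}.$$

### 3.2. The SCFS algorithm

The algorithm takes an initial point $z^0$ and curvature bounds $H_c\succeq0$ such that

$$c(v)\ge c(z)+g\cdot(v-z)-\tfrac12(v-z)^TH_c(v-z) \tag{3}$$

for all $v$, all $z\in\Gamma^e\cup\{z^0\}$ and all $g\in\partial c(z)$. For $\phi_i$, these exist by Assumption 3. For $c_j^\pm$, they exist by Assumption 4 and the boundedness of $y$ on $\Gamma^e\cup\{z^0\}$. Indeed, the first order Taylor remainder of $h_j(x)y_j$ is $y_j$ times that of $h_j$, plus the product of the increments of $h_j$ and $y_j$.

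At $z^k$, choose subgradients $g_c^k\in\partial c(z^k)$. Form $\mathcal F_k\subset Q$ by treating each constraint according to the three cases of [1]:

1. If $\{c\ge0\}$ is convex, keep the constraint.
2. Otherwise, if $c$ is convex, require its linearization at $z^k$ to be nonnegative.
3. Otherwise, require the right side of (3), taken at $z^k$, to be nonnegative.

The point $z^0$ is *nearly feasible* if $\mathcal F_0\ne\emptyset$.

**Algorithm 1** (*SCFS* [1]). Iterate $z^{k+1}=\arg\min_{\mathcal F_k}J$. The trajectory associated with $z^k=(x^k,y^k)$ is $w^k=(x^k,u(x^k))$.

As in [1], convergence refers to the infinite sequence, without a stopping tolerance.

The three cases can be handled together. Fix $L>0$ with $H_c\preceq2LI$ for all $c$. For $g=(g_c)_{c\in\mathcal C}$, define the moving balls model [5]

$$m_c(v;z,g)=c(z)+g_c\cdot(v-z)-L\|v-z\|^2,\qquad B(z,g)=\{v\in Q:m_c(v;z,g)\ge0\ \ \forall c\}. \tag{4}$$

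We call $g$ *admissible* at $z$ if $g_c\in\partial c(z)$ for every $c$. Each $\mathcal F_k$ is closed and convex, and $\mathcal F_0\subset\Gamma^e$. If $z^k\in\Gamma^e$, then (3) and the three rules give

$$z^k\in B(z^k,g^k)\subset\mathcal F_k\subset\Gamma^e. \tag{5}$$

Section 4 uses nothing else about the construction of $\mathcal F_k$.

## 4. Theoretical results

### 4.1. The main theorem

**Theorem 6** (*Convergence of SCFS*). *Let Assumptions 2–4 hold. For any nearly feasible $z^0$ and any choice of subgradients:*

*(i) The iterates are well defined and bounded, and $z^{k+1}-z^k\to0$. For $k\ge1$, the trajectory $w^k$ is feasible and $J(z^k)$ is nonincreasing.*

*(ii) If $(\hat x,\hat y)$ is a cluster point and $\hat x$ is regular, then $\hat x$ is a KKT point and $\hat y=|u(\hat x)|$.*

*(iii) If all cluster points of $(x^k)$ are regular, the distance from $w^k$ to the KKT set of Problem 1 tends to zero. If this set is also totally disconnected (for instance, finite or countable), then $z^k$ converges and $w^k$ converges to a KKT point.*

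The proof rests on one construction.

**Lemma 7** (*Test Point*). *Under Assumptions 2–4, let $\hat z=(\hat x,\hat y)\in\Gamma^e$ with $\hat x$ regular. There are $z^\circ\in Q$, $\delta>0$ and a closed ball $K$ of positive radius centered at $\hat z$ such that*

$$m_c(z^\circ;z,g)\ge\delta\quad\text{for all }c\in\mathcal C,\ z\in K\text{ and }g\text{ admissible at }z. \tag{6}$$

*If $\hat x$ is not a KKT point, or if $\hat y\ne|u(\hat x)|$, we can also arrange that $J(z^\circ)<J(\hat z)$.*

**Proof.** Let $S$ be the convex hull of the sets $\partial\phi_i(\hat x)$, $i\in I(\hat x)$, together with $-\nabla V(\hat x)$ if $\hat x$ is not a KKT point. By Definition 5, the compact set $S$ misses the closed convex cone $\mathcal N_P(\hat x)$. Separation gives a vector $d$ whose inner product is positive with every element of $S$ and nonpositive with every element of $\mathcal N_P(\hat x)$. (If $S$ is empty, take $d=0$.) Since $P$ is a polyhedron, $\hat x+td\in P$ for small $t>0$.

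Put $s=\hat y-|u(\hat x)|\ge0$ and define $z_t=(x_t,y_t)$ by

$$x_t=\hat x+td,\qquad y_t=|u(x_t)|+(1-t)s+t^{3/2}\mathbf 1. \tag{7}$$

Then $z_t=\hat z+t(d,\eta-s)+o(t)$, where $\eta$ is the right derivative of $|u(x_t)|$ at $0$. Shortening $d$ shortens $\eta$ in proportion. By (1), we may therefore assume that

$$\eta_j<s_j\ \text{ if }s_j>0,\qquad \nabla J(\hat z)\cdot(d,\eta)<\nabla J_2(\hat y)\cdot s\ \text{ if }s\ne0. \tag{8}$$

We check three properties for small $t>0$.

*Bounds.* Suppose $\hat y_j=\bar u_j$. If $s_j>0$, then $\eta_j-s_j<0$ by (8). If $s_j=0$, a bound on $u_j$ is active at $\hat x$, so $\eta_j<0$ by the choice of $d$. Hence $z_t\in Q$.

*Models.* For $c=\phi_i$ with $i\le N$, uniformly over $g_i\in\partial\phi_i(\hat x)$,

$$m_c(z_t;\hat z,g)=\phi_i(\hat x)+t\,g_i\cdot d-O(t^2)>0.$$

For $c=c_j^\pm$, Taylor's formula gives

$$m_c(z_t;\hat z,g)=c(z_t)+O(t^2)\ge h_j(x_t)t^{3/2}-O(t^2)>0.$$

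*Cost.* If $s\ne0$, then $J(z_t)<J(\hat z)$ by (8). If $s=0$ and $\hat x$ is not a KKT point, then

$$J(z_t)=V(x_t)+O(t^{3/2})=J(\hat z)+t\nabla V(\hat x)\cdot d+o(t)<J(\hat z).$$

Fix a small $t$ and set $z^\circ=z_t$. The subdifferentials are locally bounded with closed graphs, so the strict model inequalities at $\hat z$ persist, with a uniform margin, on a ball around $\hat z$. □

**Proof of Theorem 6.** (i) The strictly convex function $J$ has compact sublevel sets on $\Gamma^e$. By (5) and induction, every subproblem has a unique solution, and for $k\ge1$ we have $z^k\in\Gamma^e$ and $J(z^{k+1})\le J(z^k)$. Thus $w^k$ is feasible, the iterates are bounded, and $J(z^k)$ decreases to a limit $J^*$. In particular,

$$J\ge J(z^{k+1})\ge J^*\quad\text{on every }\mathcal F_k. \tag{9}$$

The midpoint of $z^k$ and $z^{k+1}$ lies in $\mathcal F_k$ for $k\ge1$. Any cluster point $(a,b)$ of $(z^k,z^{k+1})$ therefore satisfies $J(\frac{a+b}2)\ge J^*=J(a)=J(b)$. Strict convexity forces $a=b$, so $z^{k+1}-z^k\to0$.

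(ii) Otherwise Lemma 7 gives $z^\circ$ with $J(z^\circ)<J^*$. Some $z^k$ with $k\ge1$ lies in $K$. Then $z^\circ\in\mathcal F_k$ by (5) and (6), contradicting (9).

(iii) The first claim follows from (ii) and boundedness. The cluster set of $(x^k)$ is connected: if it split into two disjoint nonempty compact sets, a sequence approaching their union with vanishing steps could not keep visiting both. A connected subset of a totally disconnected set is a single point. Thus $x^k$ converges, and $y^k$ converges by (ii). □

### 4.2. Subanalytic data

Theorem 6 is now proved. This supplement allows continua of KKT points when the data are subanalytic, a class that includes real analytic functions and signed distances to polytopes.

**Proposition 8** (*Finite Length*). *In the setting of Theorem 6, suppose that $J,\phi_i,f_j,h_j$ are subanalytic and $\nabla^2J$ is positive definite everywhere. If some cluster point $\hat z=(\hat x,\hat y)$ has $\hat x$ regular, then $\sum_k\|z^{k+1}-z^k\|<\infty$, and $w^k$ converges to a KKT point.*

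We use the following facts about globally subanalytic ("definable") sets and maps [17,18].

- A continuous subanalytic function restricted to a compact box is definable, and first order formulas preserve definability.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A bounded definable function of small $t>0$ is a convergent power series in $t^{1/\ell}$ for some positive integer $\ell$.

**Proof.** Put $t_k=J(z^k)-J^*$ for $k\ge1$. If some $t_k=0$, uniqueness of the minimizers makes the sequence eventually constant. Assume therefore that all $t_k>0$.

Take $z^\circ,\delta,K$ from Lemma 7. Let $\Delta(t)$ be the infimum of $J(z)-\min_{B(z,g)}J$ over all $z\in K\cap\Gamma^e$ with $J(z)=J^*+t$ and all admissible $g$. Admissibility is definable, since it means that $c(v)\ge m_c(v;z,g)$ whenever $\|v-z\|\le1$. The set of attained levels $t$ is definable and contains infinitely many $t_k$, so it contains an interval $(0,t_0)$. Select a definable pair $(z(t),g(t))$ within $t^2$ of the infimum.

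The series expansions give $\beta\in(0,\frac12]$ and $\alpha\ge1$ such that, for small $t$,

$$\|z'(t)\|\le t^{\beta-1},\qquad t\zeta'(t)\le\alpha\zeta(t).$$

Here $\zeta(t)=c(z(t))\ge0$, where $c$ is any member of $\mathcal C$ or any of the affine inequality functions defining $Q$. For $c\in\mathcal C$ we have $\zeta'(t)=g_c(t)\cdot z'(t)$, because the nonnegative differentiable function $c(z(\cdot))-m_c(z(\cdot);z(t),g(t))$ vanishes at $t$.

Let $0<\varepsilon\le1/\alpha$, $\tau=\varepsilon t^{2-2\beta}$ and $v=z(t)-\tau z'(t)$. Since $\tau\le t/\alpha$, we have $\zeta-\tau\zeta'\ge0$. Also $\|v-z(t)\|^2\le\varepsilon\tau$ and $\nabla J(z(t))\cdot z'(t)=1$. Consequently,

$$v\in Q,\qquad m_c(v;z(t),g(t))\ge-L\varepsilon\tau,\qquad J(v)=J(z(t))-\tau+O(\varepsilon\tau).$$

Put $\sigma=L\varepsilon\tau/\delta$, which is at most $1$ for small $t$. By (6) and concavity of $m_c$, the point $(1-\sigma)v+\sigma z^\circ$ lies in $B(z(t),g(t))$. Its cost is at most $J(z(t))-\tau+O(\varepsilon\tau)$, with a constant independent of $\varepsilon$ and $t$. Fixing $\varepsilon$ small gives

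$$\Delta(t)\ge\tau/2-t^2\ge\tfrac\varepsilon4t^{2-2\beta}\quad\text{for small }t.$$

By (5), it follows that $t_k-t_{k+1}\ge\frac\varepsilon4t_k^{2-2\beta}$ whenever $k$ is large and $z^k\in K$. Optimality of $z^{k+1}$ and strong convexity of $J$ on bounded sets give $t_k-t_{k+1}\ge\mu\|z^{k+1}-z^k\|^2$ for some $\mu>0$. The geometric mean of these two inequalities yields a constant $M$ with

$$\|z^{k+1}-z^k\|\le M\beta\,t_k^{\beta-1}(t_k-t_{k+1})\le M(t_k^\beta-t_{k+1}^\beta).$$

Choose a large $k$ for which $\|z^k-\hat z\|+Mt_k^\beta$ is less than the radius of $K$. By induction and telescoping, all later iterates stay in $K$ and their steps are summable. Hence $z^k\to\hat z$, and Theorem 6(ii) applies. □

## 5. Counterexamples

Both examples have a scalar state and input at each time step, with $f_j=0$, $h_j=1$, $\bar u=\mathbf 1$, $J_2(u)=\|u\|^2$ and $y^0=0$. Then $y^k=0$ throughout, and only $x$ needs to be followed. Both satisfy Assumptions 2–6 of [1] as well as Assumptions 2–4 above.

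**Example 9** (*A Limit That Is Not KKT*). Let $x=(a,b)$ and

$$J_1=(a-1)^2+b^2,\qquad P=\{b\ge0\},\qquad\phi_1=a^2-b.$$

The set $\Gamma=\{0\le b\le a^2\}$ is connected, and $(1,\frac12)$ is strictly feasible. At $(a_k,0)$ with $a_k<0$, Case 2 gives the constraints $0\le b\le2a_ka-a_k^2$. They force $a\le a_k/2$, so the next iterate is $(a_k/2,0)$.

Starting from $(-1,0)$, the iterates converge to the origin. There $\nabla V=(-2,0)$, while the active constraints have gradients $(0,\pm1)$. The limit is not a KKT point. Nor is it a local minimum, since the cost decreases along the feasible segment from $(0,0)$ to $(1,0)$.

**Example 10** (*A Regular Problem without a Limit*). Let $P=\mathbb R^3$ and $J_1=\|x\|^2$. We perturb the unit ball into a convex obstacle around which the iterates spiral forever.

For $t\ge2$, put $t^+=t+e^{-t}$ and

$$\gamma(t)=\big(\sqrt{1-t^{-2}}\cos t,\ \sqrt{1-t^{-2}}\sin t,\ t^{-1}\big),\qquad \xi(t)=\gamma(t)-\frac{\gamma(t^+)}{\gamma(t)\cdot\gamma(t^+)}.$$

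The denominator is positive, and $\xi(t)$ is tangent to the unit sphere at $\gamma(t)$. Each derivative of $\gamma$ is bounded, so $\xi$ and each of its derivatives are $O(e^{-t})$. With $e_3=(0,0,1)$, the same holds for

$$\psi_0(t)=-\int_t^\infty\xi(s)\cdot\gamma'(s)\,ds,\qquad\psi_1(t)=\xi(t)\cdot\big(e_3\times\gamma(t)\big).$$

For a unit vector $\omega$ with $0<\omega_3<\frac12$, let $\theta$ be its longitude and $\rho=1/\omega_3$. Fix a $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $T\ge3$, set

$$\psi(\omega)=\chi(\rho-T)\big[\psi_0(\rho)+\psi_1(\rho)\sin(\theta-\rho)\big],$$

and put $\psi=0$ on the rest of the sphere. Each derivative of $\psi$ is bounded by a polynomial in $\rho$ times $e^{-\rho}$, uniformly in $T$. Hence $\psi$ is $C^\infty$, and $\|\psi\|_{C^2}\to0$ as $T\to\infty$.

The point $\gamma(t)$ has $\theta=\rho=t$. For $t\ge T+1$, the derivatives of $\psi$ there along $e_3\times\gamma(t)$ and $\gamma'(t)$ are $\psi_1(t)$ and $\psi_0'(t)$. These two directions span the tangent plane, so the spherical gradient satisfies

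$$\nabla_S\psi(\gamma(t))=\xi(t). \tag{10}$$

Define $G(x)=\|x\|e^{-\psi(x/\|x\|)}$ and $G(0)=0$. By homogeneity, $\nabla^2G(\omega)\omega=0$. On $\omega^\perp$, this Hessian tends uniformly to the identity as $T\to\infty$. Fix $T$ large. Then $G$ is convex along segments avoiding the origin, and hence everywhere by continuity.

Take $\phi_1=G-1$. The set $\Gamma$ is the exterior of a smooth convex body, so it is connected and has strictly feasible points. All its points are regular, because $\nabla G(x)\cdot x=1$ on its boundary. By Euler's identity, Case 2 gives the half-space $\{x:\nabla G(x^k)\cdot x\ge1\}$. Therefore

$$x^{k+1}=\frac{\nabla G(x^k)}{\|\nabla G(x^k)\|^2},\qquad\text{where }\ \nabla G(x)=e^{-\psi(\omega)}\big(\omega-\nabla_S\psi(\omega)\big),\quad\omega=\frac x{\|x\|}.$$

By (10), if $x^k$ has direction $\gamma(t)$ with $t\ge T+1$, then $x^{k+1}$ has direction $\gamma(t^+)$.

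Start at a feasible point with direction $\gamma(T+1)$. The successive parameters satisfy $t_{k+1}=t_k+e^{-t_k}$, so they tend to infinity with increments tending to zero. Also $\|x^k\|\to1$. Thus **every point of the equator is a cluster point**.

This example also satisfies Assumptions 2.1, 2.2 and 2.4 of [2]. It therefore contradicts the claim of whole-sequence convergence in Theorem 4.1 there. Like the signed distance to a ball, $\phi_1$ is nonsmooth only at the origin. For a $C^\infty$ counterexample to [1], replace $G$ by $\kappa\circ G$, where $\kappa$ is $C^\infty$, convex, constant near $0$, and the identity on $[\frac12,\infty)$. Neither $\Gamma$ nor the iterates change.

**Remark 11** (*The Conventions on the Cost*). Without bounded sublevel sets, the algorithm may be undefined. With no state constraints and $J_1(a,b)=e^a+e^b$, the first subproblem has no minimizer.

The weaker symmetry $J_2(-u)=J_2(u)$ is also insufficient. Take $\Gamma=\mathbb R^3$, $J_1=\|x\|^2$, $u(x)=(x_1,1)$, $\bar u=(2,2)$ and $J_2=u_1^2+u_1u_2+u_2^2$. The relaxed problem is convex, and SCFS reaches its solution $x=0$, $y=(0,1)$ in one step. No inequality of Problem 1 is active there, yet $\partial_1V(0)=1$.

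## 6. Conclusion

The convergence theorem of [1] needs additional hypotheses. For costs with bounded sublevel sets that are even in each input coordinate, a single test point shows that every regular cluster point of SCFS is a KKT point of the original problem. If the cluster points are regular, the full conclusion of [1] holds when the KKT set is totally disconnected, or when the data are subanalytic and the cost has a positive definite Hessian. Smoothness and regularity alone do not give a single limit.
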